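\documentclass[12pt,a4paper,fleqn]{article}
\usepackage{a4wide,amsfonts,amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\KK}{\mathcal K}
\newcommand{\WW}{\mathcal W}
\newcommand{\BB}{\mathcal B}
\newcommand{\XX}{\mathcal X}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\df}{\operatorname{def}}

\begin{document}

\title{A Local Limit Theorem for Wavelet Coefficients on Spherical Poisson Fields, and the Enumeration of Spherical Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a homogeneous Poisson field on a sphere of fixed dimension $q\geq 2$, conditioned to have $n$ points, and the vector of its $d\asymp L^{q}$ harmonic coefficients of degrees $1,\dots,L$. This vector is equivalent to the array of needlet coefficients at all scales up to a given one. Assuming that $n\geq Cd$, for a large constant $C$, we prove that it has a continuous positive density near the origin, and we estimate the logarithm of the ratio to the Gaussian density. At the origin, the logarithm of the Edgeworth series is valid at every order $m$, with error $O(d(d/n)^{m+1})$. The vector vanishes exactly on spherical $L$-designs. The result therefore measures the set of designs down to their optimal order of size, with relative error tending to zero when $n\geq d^{1+\varepsilon}\to\infty$. We also compute the band-averaged power spectrum of a random design to first order in $d/n$.
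\end{abstract}

\section{Introduction}

This paper compares the joint density of the wavelet coefficients of a spherical Poisson field with a Gaussian density, when the number of coefficients may be a small fixed fraction of the number of points. The proofs use localization to pass to polynomial moments on small cells, where the problem becomes log-concave. Most of the work goes into showing that this passage changes the density very little.

\subsection{Motivation and overview}

Durastanti, Marinucci and Peccati \cite{DMP} asked how many needlet coefficients of a Poisson field on $\mathbb S^{2}$ can be treated as jointly Gaussian. With about $n$ points, a single coefficient at frequency $L$ is nearly Gaussian when the effective sample size $n/L^{2}$ is large. For all the $d\asymp L^{2}$ coefficients of a scale, their bound in a smooth distance requires $n\gg d^{3}$. Related bounds appear in \cite{BDMT,CD}. We ask what is true of the whole array under the univariate condition alone, and we work with densities.

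The density at the origin has a geometric meaning. A configuration is a \emph{spherical $L$-design}, that is, a cubature formula with equal weights, if its harmonic coefficients of degrees $1,\dots,L$ vanish. A design on $\mathbb S^{q}$ has at least $cL^{q}$ points \cite{DGS}, and Bondarenko, Radchenko and Viazovska \cite{BRV} proved that designs exist for every $n\geq CL^{q}$. See \cite{S2} for a recent explicit constant on $\mathbb S^{2}$. These theorems do not say how many designs there are, or what a typical one looks like.

Kuperberg, Lovett and Peled \cite{KLP} counted combinatorial designs through a local limit theorem, with $n$ polynomially larger than the number of constraints. Peled \cite{Peled} used a local limit theorem for cubature formulas with a fixed set of constraints. General results on densities in growing dimension, such as \cite{Kat}, require $n\gg d^{2}$ together with further hypotheses. The idea of expanding the logarithm in high dimension is due to earlier authors, see \cite{SM,BH}. We know of no previous local limit theorem or count of spherical designs in the range $n\asymp d$.

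\subsection{Main contributions}

Fix $q\geq2$; all constants may depend on $q$. Let $\mu$ be the uniform probability on $\mathbb S^{q}$. Let $\KK_L\subset L^{2}(\mu)$ be the space of real polynomials of degree at most $L\geq1$, and $\KK_L^{0}$ the subspace of those with mean zero. Write $d=\dim\KK_L^{0}$, and let $K$ be the reproducing kernel of $\KK_L^{0}$. For a configuration $X=(x_1,\dots,x_n)$ set
\[
\mu_X=\frac1n\sum_{i}\delta_{x_i},\qquad \xi_X=\sqrt n(\mu_X-\mu),\qquad Y(X)=\frac1{\sqrt n}\sum_iK(x_i,\cdot),\qquad \lambda=\frac n{L^{q}}.
\]
The coordinates of $Y$ are the harmonic coefficients $\xi_X(Y_{lm})$, where $\{Y_{lm}:m\leq d_l\}$ is a real orthonormal basis in degree $l$. If the needlet window is nonzero on $(B^{-1},B)$ and $L$ is the largest integer below $B^{j+1}$, the needlet coefficients of scales at most $j$ are an injective linear image of $Y$.

Let the $x_i$ be independent with law $\mu$, and let $\varphi$ be the standard Gaussian density on $\KK_L^{0}$. Note that $\sqrt d$ is the standard deviation of the function $Y$ at any point.

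\begin{theorem}\label{t:llt}
For every $\eta>0$ there exist $\kappa,C>0$ with the following property. If $\lambda\geq C$, the law of $Y$ has a continuous density $p_n$ on $\{\|y\|_\infty<\sqrt n/2\}$, and
\[
\Big|\log\frac{p_n(y)}{\varphi(y)}-\frac1{6\sqrt n}\int y^{3}d\mu\Big|\leq Cd\lambda^{-1+\eta}\qquad\text{whenever }\|y\|_\infty\leq\lambda^{\kappa}\sqrt d .
\]
\end{theorem}

For \emph{fixed} $L$ and $n\to\infty$, the classical Edgeworth expansion \cite[Theorem 19.2]{BR} gives an asymptotic series $\log(p_n(0)/\varphi(0))\sim\sum_{j\geq1}c_j(L)n^{-j}$. Its coefficients are explicit polynomials in the cumulants. Our main result is that this series holds uniformly, down to $n\asymp d$.

\begin{theorem}\label{t:main}
There exist $C_*$ and constants $C_0,C_1,\dots$ such that $|c_j(L)|\leq C_jd^{j+1}$ and, for all $L\geq1$, $n\geq C_*L^{q}$ and $m\geq0$,
\[
\Big|\log p_n(0)+\frac d2\log(2\pi)-\sum_{j=1}^{m}\frac{c_j(L)}{n^{j}}\Big|\leq C_m\,d\,\lambda^{-m-1}.
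\]
Moreover $c_1(L)=-\frac d4-\frac1{12}\iint K^{3}d\mu\,d\mu$.
\end{theorem}

The number $p_n(0)$ is the limit of $P(|Y|\leq t)$ divided by the volume of the ball of radius $t\to0$. It is the continuous analogue of the proportion of configurations that are designs. If $n\geq d^{1+\varepsilon}\to\infty$, finitely many terms determine it up to a factor $1+o(1)$. On $\mathbb S^{2}$, as $L\to\infty$ and $n/d\to\infty$ at any rate,
\begin{equation}\label{e:s2}
p_n(0)=(2\pi)^{-d/2}\exp\Big\{-\Big(\frac1{12}-\frac{\sqrt3}{16\pi}+o(1)\Big)\frac{d^{2}}n\Big\}.
\end{equation}
In this regime, the Gaussian value is therefore asymptotically correct if and only if $n\gg d^{2}$.

Call a design \emph{regular} if the differential of $Y$ is onto there. Regular designs form a submanifold of $(\mathbb S^{q})^{n}$ of dimension $qn-d$.

\begin{corollary}\label{c:vol}
For $\eta>0$ and $\lambda\geq C(\eta)$, the Riemannian volume of this submanifold is
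\[
|\mathbb S^{q}|^{n}\prod_{l=1}^{L}\Big(\frac{l(l+q-1)}{2\pi}\Big)^{d_l/2}\exp\{O(d\lambda^{-1+\eta})\}.
\]
\end{corollary}

By a \emph{random design} we mean any weak limit point, as $t\to0$, of the law of $X$ given $|Y|\leq t$. Its angular power spectrum is $\mathcal C_l=d_l^{-1}\sum_mE\,\xi_X(Y_{lm})^{2}$, which vanishes for $1\leq l\leq L$. Let $k_l$ be the eigenvalue of the kernel $K(x,x')^{2}$ in degree $l$.

\begin{theorem}\label{t:spec}
If $n\geq C_*L^{q}$, then for every random design and all weights $\alpha_l\in[0,1]$,
\[
\Big|\sum_{L<l\leq3L}\alpha_ld_l\Big(\mathcal C_l-1-\frac{k_l}{2n}\Big)\Big|\leq Cd\lambda^{-2}.
\]
\end{theorem}

\begin{remark}\rm
\begin{enumerate}
\item[(i)] The range of $n$ is optimal up to the constant, since the law of $Y$ is singular when $qn<d$. Our constants are not explicit. The positivity of $p_n(0)$ implies the theorem of \cite{BRV}, which we do not use.
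\item[(ii)] We treat uniform intensity and the full set of degrees $1,\dots,L$. The low degrees are needed in Lemma \ref{l:equi}, and nothing is claimed for a single needlet scale.
\item[(iii)] Random designs are the spherical counterpart of the stealthy ground states of Torquato, Zhang and Stillinger \cite{TZS}. From an analogy with hard spheres in frequency space, they predicted a first correction to the spectrum proportional to the overlap of two balls. Theorem \ref{t:spec} gives a correction of this form: the Euclidean analogue of $k_l$ is the convolution square of the indicator of a ball.
\end{enumerate}
\end{remark}

\subsection{About Poissonization}

A homogeneous Poisson field with $n$ points is an independent uniform sample. Our results thus describe the joint law of the total count and the coefficients. The count cannot simply be averaged out, because the empty field produces an atom at the origin. In the proofs we regard $X$ as a Poisson field of intensity $n\mu$ conditioned to have $n$ points. This event has probability
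\[
\frac{\varrho_n}{\sqrt{2\pi n}},\qquad\text{where }\varrho_n=\frac{\sqrt{2\pi n}\,e^{-n}n^{n}}{n!}=1+O(1/n).
\]

\subsection{Plan}

Section \ref{s:cells} introduces the cells and the log-concave model for their moments. Sections \ref{s:lower} and \ref{s:upper} bound $p_n$ from below and from above in terms of that model. The upper bound has to control degenerate designs, and rests on an estimate for oscillatory integrals. Section \ref{s:proofs} matches the two bounds and proves the theorems.

\section{Poisson measures and local moments}\label{s:cells}

\subsection{Background: localization}

From now on the metric of the sphere is multiplied by $L$. The symbols $\dist$, $\nabla$, $\exp_x$ and the balls $\BB(x,t)$ refer to the new metric. Gradients are viewed as functions with values in $\mathbb R^{q+1}$, so that $\nabla$ raises the degree of a polynomial by at most one.

Let $b$ be smooth, compactly supported and constant near zero. The operator multiplying degree $l$ by $b(l/L)$ has a kernel whose derivatives of order $j$ are at most $C_{j,\tau}L^{q}(1+\dist)^{-\tau}$, for every $\tau$; see \cite{NPW} and \cite[Section 2.6]{DX}. Fix such an operator $V$ equal to the identity on $\KK_{4L}$, and put $g^{*}(x)=L^{q}\int(1+\dist(x,z))^{-q-1}|g(z)|\,d\mu(z)$. For $p=1,2$,
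\begin{equation}\label{e:loc}
\sup_{\BB(x,3)}|\nabla^{j}Vg|\leq C_jg^{*}(x),\qquad \int(g^{*})^{p}\,d(\mu+\mu_X)\leq C\|g\|_p^{p}.
\end{equation}
The second bound holds whenever each unit ball contains $O(\lambda)$ points of $X$.

\begin{lemma}\label{l:equi}
There are $\rho,C\geq1$ with the following property. Let $\XX$ be the set of configurations having between $\lambda/C$ and $C\lambda$ points in every ball of radius $\rho$. If $\|Y(X)\|_\infty\leq\sqrt n/2$, then $\XX$ contains every configuration obtained by moving each $x_i$ by at most one.
\end{lemma}

\begin{proof}
For bounded $L$, take $\rho\geq\pi L$. Otherwise let $\psi$ be a localized kernel of degree at most $(L-1)/2$, centred at $z$ and divided by $L^{q}$, with $\psi\geq c$ on $\BB(z,c)$. On $\KK_L$, the measure $\mu_X$ agrees with $(1+Y/\sqrt n)\mu$, whose density lies in $[1/2,3/2]$. Testing with $\psi^{2}$ gives the upper bound. Next test with $L^{2}(\langle x,z\rangle-\cos(t/L))\psi(x)^{2}$. This function is at most $Ct^{2}$ and is nonpositive outside $\BB(z,t)$. Its positive part has integral at least $ct^{2}L^{-q}$, and its negative part at most $CL^{-q}$. A large constant $t$ gives the lower bound, with $\rho\geq t+1$.
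\end{proof}

\subsection{Cells}

Fix an accuracy $M\geq2$ and $\gamma\in(0,1/(4q)]$. We choose large constants $a,k,M',J$, in this order, and then take $\lambda$ sufficiently large. Set
\[
h=\lambda^{-\gamma},\qquad \Lambda=\lambda h^{q},\qquad \delta=\lambda^{-a},\qquad R=M'\sqrt{\log\lambda},
\]
where $k$ is so large that $h^{k-2}\leq\delta^{3}$. Constants $c,C$ may depend on these choices, but never on $L$ or $n$. In order to use the same cells for several values of $n$, we only require $\lambda L^{q}\leq n\leq4\lambda L^{q}$. A quantity is \emph{negligible} if it is $O(L^{q}\lambda^{-M})$. We write $u\preceq v$ if $u\leq v\exp(CL^{q}\lambda^{-M})$.

Let $\{Q\}$ be the Voronoi cells of a maximal $h$-separated set $\{z_Q\}$. They are convex, there are $N\asymp L^{q}h^{-q}$ of them, and $\Lambda_Q:=n\mu(Q)\asymp\Lambda$. Let $\WW_Q\subset L^{2}(\mu)$ consist of the functions which vanish off $Q$ and, on $Q$, are polynomials of degree at most $k$ in gnomonic coordinates at $z_Q$. Put
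\[
r=\dim\WW_Q,\qquad \WW=\bigoplus_Q\WW_Q,\qquad \|w\|_{\max}=\max_Q|w_Q|,
\]
where $|\cdot|$ is the norm of $L^{2}(\mu)$. The vector of \emph{local moments} $W=W(X)\in\WW$ is defined by $\langle W,g\rangle=n^{-1/2}\{\sum_ig(x_i)-n\mu(g)\}$ for $g\in\WW$. The number of points in $Q$ is $n_Q(W)$, where $n_Q(w)=\Lambda_Q+\sqrt n\langle w,1_Q\rangle$.

For smooth $f$, take its Taylor polynomial of degree $k$ at $z_Q$. Correct it, linearly in $f$, so that it agrees with $f$ at the centres of $Q$ and of the adjacent cells. These centres are $h$-separated and bounded in number. The resulting polynomial $\pi_Qf$ therefore satisfies
\begin{equation}\label{e:taylor}
\sup_Q|\nabla^{j}(f-\pi_Qf)|\leq Ch^{k+1-j}\sup_{\BB(z_Q,3h)}\sum_{i=1}^{k+1}|\nabla^{i}f|,\qquad j=0,1,2.
\end{equation}
Let $\pi f=\sum_Q1_Q\pi_Qf$. Define $A:\WW\to\KK_L$ by $\langle Aw,f\rangle=\langle w,\pi f\rangle$, and let $T=\ker A$. By (\ref{e:loc}) and (\ref{e:taylor}), $|\pi f-f|\leq Ch^{k}|f|$ on $\KK_{4L}$, and $\pi1=1$. Hence $A$ maps $1^{\perp}$ onto $\KK_L^{0}$, and the logarithm of its Jacobian is negligible. We write $G$ for a standard Gaussian vector in $T$.

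Throughout, $y\in\KK_L^{0}$ satisfies $\|y\|_\infty\leq\lambda^{q\gamma/4}\sqrt d$. We put $\mu_y=(1+y/\sqrt n)\mu$ and let $\bar y$ be the orthogonal projection of $y$ on $\WW$. Then $\|\bar y\|_{\max}\leq1$ and $\|y-\bar y\|_\infty\leq Ch^{k}\|y\|_\infty$. For $f\in\KK_L$,
\begin{equation}\label{e:two}
\langle Y-y,f\rangle=\sqrt n(\mu_X-\mu_y)(f),\qquad \langle A(W-\bar y),f\rangle=\sqrt n(\mu_X-\mu_y)(\pi f).
\end{equation}

\subsection{A log-concave model}

Under the Poisson law, the $W_Q$ are independent with identity covariance. Let $\mathsf m_Q$ be $\Lambda_Q^{-1/2}$ times Lebesgue measure on the hyperplanes $\{n_Q\in\mathbb Z\}\subset\WW_Q$, and let $\mathsf m=\bigotimes\mathsf m_Q$. Fix a smooth $\chi:\mathbb R_+\to[0,1]$ equal to one on $[0,1]$ and to zero on $[2,\infty)$.

\begin{lemma}\label{l:edge}
There are polynomials $P_{Q,j}$, independent of $n$, whose degrees and coefficients are bounded in terms of $j$ and $k$, with the following property. Set
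\[
U_Q(w)=\chi\Big(\frac{|w|}{\log\lambda}\Big)\sum_{j=1}^{J}\Lambda_Q^{-j/2}P_{Q,j}(w),\qquad H_Q(w)=\frac{|w|^{2}}2+\frac r2\log(2\pi)-U_Q(w).
\]
On $\{|w|\leq R\}$, the Poisson law of $W_Q$ has $\mathsf m_Q$-density $\exp\{-H_Q+O(\lambda^{-M'})\}$.
\end{lemma}

\begin{proof}
For $g\in\WW_Q$, let $\psi(g)$ and $\bar g$ be the averages of $e^{ig}$ and $g$ on $Q$. After rescaling, the cells are convex bodies with inner and outer radii of order one. Van der Corput's estimate for polynomial phases on convex bodies \cite{CW} gives $|\psi(g)|\leq C\|g-\bar g\|_{L^\infty(Q)}^{-c}$. By compactness, $\operatorname{Re}\psi(g)\leq1-c\min(1,\|g\|_\infty^{2})$ when $|\bar g|\leq\pi$.

Restrict the Poisson law to $\{n_Q\geq\Lambda_Q/2\}$. The resulting transform $E[\exp(i\sum g(x_i));\,n_Q\geq\Lambda_Q/2]$ has modulus at most $|\psi(g)|^{\Lambda_Q/2}$. It differs from $\exp\{\Lambda_Q(\psi(g)-1)\}$ by at most $e^{-c\Lambda}$. In the inversion integral over $\{|\bar g|\leq\pi\}$, the complement of a fixed neighbourhood of zero thus contributes $O(e^{-c\Lambda})$. Taylor expansion in that neighbourhood gives the Edgeworth series of order $J$, with uniform error $O(\Lambda^{-(J+1)/2})$. On $\{|w|\leq R\}$ the Gaussian density is at least $c\lambda^{-M'^{2}/2}$, so for large $J$ we may take logarithms.
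\end{proof}

Write $U=\sum_QU_Q$ and $H=\sum_QH_Q$. For every fixed $j\geq0$,
\begin{equation}\label{e:U}
\sup|\nabla^{j}U_Q|\leq C\Lambda^{-1/2}\log^{C}\lambda,\qquad\text{and so}\qquad \tfrac12I\leq\nabla^{2}H\leq2I.
\end{equation}

It remains to remove the lattice. Fix a spanning tree of the adjacency graph of the cells. For an edge $e=(Q,Q')$, define $v_e\in\WW$ by $\langle v_e,g\rangle=n^{-1/2}(g_Q(z_Q)-g_{Q'}(z_Q))$, where $g_{Q'}$ is extended as a polynomial. Then $|v_e|\leq C\Lambda^{-1/2}$, and $v_e\in T$ by the definition of $\pi$. Adding $v_e$ raises $n_Q$ by one and lowers $n_{Q'}$ by one.

\begin{lemma}\label{l:lattice}
Let $\mathcal S=\{\sum_Qn_Q(w)=n'\}$ with $n'\in\mathbb Z$. Let $\Phi\geq0$ be measurable and constant in the directions $v_e$. For every $\vartheta\in\WW$,
\[
\int_{\mathcal S}\Phi e^{-H+\langle\vartheta,w\rangle}d\mathsf m\preceq n^{-1/2}\int_{\mathcal S}\Phi e^{-H+\langle\vartheta,w\rangle}dw .
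\]
Moreover, for a constant $C_q$ depending only on $q$,
\[
\int_{\mathcal S}\Phi e^{-H}1_{\{\|w\|_{\max}\leq R\}}d\mathsf m\succeq n^{-1/2}\int_{\mathcal S}\Phi e^{-H}1_{\{\|w\|_{\max}\leq R/C_q\}}dw .
\]
\end{lemma}

\begin{proof}
Write $w=w'+\sum_eu_ev_e$, where $w'$ has prescribed integer counts with sum $n'$. Up to the same constant, $\mathsf m$ and $n^{-1/2}dw$ are $dw'$ times, respectively, counting measure on $\mathbb Z^{N-1}$ and Lebesgue measure in $u$. We change one variable $u_e$ at a time.

Let $\Theta(u)$ be the exponential factor on a line $w+uv_e$. Expanding around its maximum and using (\ref{e:U}), we get $\int|\Theta^{(j)}|\leq C_j\Lambda^{-j/2}\int\Theta$, uniformly in $w$ and $\vartheta$. By the Euler--Maclaurin formula, $\sum_{u\in\mathbb Z}\Theta(u)=(1+O(\Lambda^{-j/2}))\int\Theta$. Taking $j$ large proves the first claim.

For the second, suppose that the line contains a point with $|w_Q|,|w_{Q'}|\leq R'$. The maximum is then within distance $CR'$ of this point. Hence all but a fraction $Ce^{-cR'^{2}}$ of the sum comes from points with $|w_Q|,|w_{Q'}|\leq CR'$, with absolute constants. Colour the edges with a bounded number of colours, so that edges of one colour are disjoint, and treat one colour at a time. The radius is multiplied by a constant at each colour.
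\end{proof}

\section{Lower bounds}\label{s:lower}

We use the following fact \cite[Chapter 5]{BGL}. If a probability on a convex set has density $e^{-H'}$ with $\nabla^{2}H'\geq\frac12I$, then every $\ell$-Lipschitz function $F$ satisfies
\begin{equation}\label{e:herbst}
\log Ee^{F}\leq EF+\ell^{2}.
\end{equation}
The next lemma replaces \v{S}id\'ak's inequality \cite{Sid} for a measure that is neither Gaussian nor symmetric. The use of a fixed barycentre is in the spirit of \cite{SW}.

\begin{lemma}\label{l:slab}
With $R'=R/(2C_q)$,
\[
\int_Te^{-H(\bar y+w)}1_{\{\|w\|_{\max}\leq R'\}}dw\succeq\min_{\theta\in T}\int_Te^{-H(\bar y+w)+\langle\theta,w\rangle}dw .
\]
\end{lemma}

\begin{proof}
Let $Z_j$ be the minimum on the right when the constraint $|w_Q|\leq R'$ is imposed on the first $j$ cells. The minimizer defines a centred probability $\nu_j$. By (\ref{e:herbst}), the next constraint $\mathcal A$ fails with $\nu_j$-probability $\varepsilon\leq Ce^{-R'^{2}/8}$. Now $Z_{j+1}/Z_j=\min_\theta E_{\nu_j}[e^{\zeta}1_{\mathcal A}]$, where $\zeta=\langle\theta,w\rangle$ is centred and log-concave.

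Let $s$ be the standard deviation of $\zeta$. The expectation is at least $1-\varepsilon-s\sqrt\varepsilon$. By comparison of moments for log-concave laws, $P(\zeta\geq cs)\geq c$, so the expectation is also at least $(c-\varepsilon)e^{cs}$. Together these give $Z_{j+1}/Z_j\geq1-C\sqrt\varepsilon$. The left-hand side is at least $Z_N$, and $N\sqrt\varepsilon$ is negligible.
\end{proof}

We now turn a solution of the approximate equations $A(W-\bar y)=0$ into a solution of $Y=y$, by Moser's flow method.

\begin{lemma}\label{l:flow}
For every Borel set $O\subset\KK_L^{0}$,
\[
P\big(Y-y\in O,\ \|W\|_{\max}\leq R+1\big)\succeq P\big(A(W-\bar y)\in O,\ \|W\|_{\max}\leq R\big).
\]
\end{lemma}

\begin{proof}
On each cell let $\omega$ be a smooth bump, equal to one on $\BB(z_Q,h/4)$ and supported in $\BB(z_Q,h/3)$. For large $k$, some element of $\WW_Q$ lies below the indicator of $\BB(z_Q,h/4)$ and has average at least $c$ on $Q$. Hence, if $\|W\|_{\max}\leq R+1$, then $\Omega_Q:=\sum_{x_i\in Q}\omega(x_i)\geq c\Lambda$ and $n_Q\leq2\Lambda_Q$.

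For a vector field $g$, let $I_Qg(x)$ be its line integral along the geodesic from $z_Q$ to $x$. Define $\mathcal Eg=(1-\pi_Q)I_QVg$ on $Q$. Then $\mathcal E\nabla f=f-\pi f$ for $f\in\KK_L$, and $|\nabla^{j}\mathcal Eg|\leq Ch^{k-1}g^{*}$ for $j\leq2$. For $t\in[0,1]$, define an operator and a functional on $L^{1}(\mu;\mathbb R^{q+1})$ by
\[
(\mathcal Tg)|_Q=\sum_{x_i\in Q}\frac{\omega(x_i)}{\Omega_Q}\big(Vg-(1-t)\nabla\mathcal Eg\big)(x_i),\qquad \ell(g)=(\mu_X-\mu_y)(\mathcal Eg).
\]
By (\ref{e:loc}), $\|\mathcal T-V\|\leq Ch$ and $\|\ell\|\leq Ch^{k-1}$. Thus $I+\mathcal T-V$ is invertible, and it agrees with $\mathcal T$ on the fields $\nabla f$, $f\in\KK_L$.

Let $\mathbf b\in L^{\infty}$ represent $-\ell\circ(I+\mathcal T-V)^{-1}$. For $x_i\in Q$, let $\dot x_i$ be the tangential part of $n\omega(x_i)\Omega_Q^{-1}\int_Q\mathbf b\,d\mu$. With $f_t=f-(1-t)(f-\pi f)$,
\[
\frac1n\sum_i\dot x_i\cdot\nabla f_t(x_i)=\int\mathbf b\cdot\mathcal T\nabla f\,d\mu=-(\mu_X-\mu_y)(f-\pi f).
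\]
So $(\mu_X-\mu_y)(f_t)$ is constant along this flow.

The derivatives of $\mathcal T$ and $\ell$ with respect to one point have norms at most $C/h$ and $Ch^{k-1}$. Hence $|\dot x_i|+|\nabla_{x_i}\dot x_i|\leq Ch^{k-2}$. Points stay in their cells, and each $W_Q$ changes by less than one, so the flow from $\{\|W\|_{\max}\leq R\}$ exists up to time one. It is injective, and its divergence $O(nh^{k-2})$ is negligible. The claim follows from (\ref{e:two}).
\end{proof}

\begin{proposition}\label{p:lower}
As a ball $O$ centred at zero shrinks to a point,
\[
\liminf\frac{P(Y-y\in O,\ \|W\|_{\max}\leq R+1)}{|O|}\succeq\frac{\varphi(y)}{\varrho_n}\min_{\theta\in T}Ee^{U(\bar y+G)+\langle\theta,G\rangle}.
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{l:flow}, pass to the Poisson law, and use Lemmas \ref{l:edge} and \ref{l:lattice}. By Fatou's lemma, the lower limit is $\succeq\sqrt{2\pi}\varrho_n^{-1}$ times the left-hand side in Lemma \ref{l:slab}. In the right-hand side of that lemma, absorb $\langle\bar y,w\rangle$ into $\theta$. Finally, $T$ has codimension $d+1$, and $|y|^{2}-|\bar y|^{2}$ is negligible.
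\end{proof}

\section{Upper bounds}\label{s:upper}

Given $Z=(z_1,\dots,z_n)$, put $x_i=\exp_{z_i}(\delta\zeta_i)$, where the $\zeta_i$ are independent with density proportional to $e^{-|\zeta|^{2}/2}\chi(|\zeta|/\log\lambda)$. This defines a Markov kernel $\mathsf k(Z,X)$ that is symmetric with respect to $\mu^{n}$. Under it, $\sqrt nY$ has characteristic function $\prod_i\psi_i(f)$, where $\psi_i(f)=Ee^{if(x_i)}$ and $f\in\KK_L^{0}$. We need enough decay of this product to integrate it in all $d$ variables.

\subsection{A technical result}

The following lemma is a variant of an argument of Donnelly and Fefferman \cite{DF}.

\begin{lemma}\label{l:regular}
Fix $D,\rho'\geq1$. Let $F$ be a vector of at most $D$ polynomials with $|F(x_0)|=1$. Let $\ell\leq L$ be sufficiently large and $\ell\leq m\leq D\ell$. Assume that $|F(\exp_xt\omega)|\leq e^{m}$ for all $x\in\BB(x_0,\ell)$, all unit tangent vectors $\omega$ and all complex $|t|\leq100\ell$. Then, on at least half of $\BB(x_0,\ell)$,
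\[
|F(x)|\geq e^{-C'm},\qquad |F(\exp_xz)|\leq C|F(x)|\quad\text{for }z\in\mathbb C^{q},\ |z|\leq\rho'.
\]
Here $C'$ depends only on $q$, and $C$ only on $q,D,\rho'$.
\end{lemma}

\begin{proof}
Let $\phi$ be entire, with $\max_{|t|\leq100\ell}|\phi|\leq e^{m'}\max_{|t|\leq3\ell}|\phi|$. By Jensen's formula it has $O(m')$ zeros $t_i$ in $|t|\leq20\ell$. Write $\phi=e^{\psi}\prod_i(t-t_i)$. The Borel--Carath\'eodory inequality gives $|\psi'|\leq Cm'/\ell$ on $|t|\leq3\ell$.

Apply this, on each ray from $x_0$, to the component of $F$ that is largest at $x_0$. Since $\int_0^{\ell}\log(23\ell/|t-t_i|)\,dt\leq C\ell$, Markov's inequality gives the first assertion on nine tenths of the ball.

Next, $\log|1+w|\leq\operatorname{Re}w+|w|^{2}/2$. For real $|t|\leq2\ell$ and complex $|z|\leq\ell$ this yields
\[
\log\Big|\frac{\phi(t+z)}{\phi(t)}\Big|\leq\frac{Cm'|z|}{\ell}+|z|\Big|\sum_i\frac1{t-t_i}\Big|+|z|^{2}\sum_i\frac1{|t-t_i|^{2}}.
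\]
The two sums are at most $s$ and $s^{2}$ in modulus outside a set of length $Cm'/s$. For the first sum this is the weak $L^{1}$ bound for the Hilbert transform. For the second, remove the $1/s$-neighbourhoods of the $t_i$ and use Markov's inequality.

On each great circle meeting the ball, apply this to the components of $F$ whose maximum on $|t|\leq3\ell$ exceeds $e^{-C'm}$. The other components are bounded on that disc by $|F(x)|$ whenever $x$ satisfies the first assertion. Take $s$ large and integrate over great circles. Given a constant $\rho''$, we find that half of the points $x$ satisfy the first assertion and also $\max_{|z|\leq\rho''}|F(\exp_xz\omega)|\leq C|F(x)|$ for half of the directions $\omega$.

In those directions, the homogeneous Taylor term $F_j$ of degree $j$ is at most $C|F(x)|\rho''^{-j}$. A polynomial of degree $j$ bounded by one on half of the real unit ball is bounded by $C_q^{\,j}$ on the complex unit ball, by the Remez inequality \cite{BG} and the Bernstein--Walsh inequality. Take $\rho''=2C_q\rho'$ and sum over $j$.
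\end{proof}

Put $\iota=1/(100q)$ and $u_0=(1+2\iota)\log(1/\delta)$. For $f\in\KK_L^{0}$, let
\[
F=(\nabla f,\dots,\nabla^{k+1}f),\qquad g_Q=\sup_{\BB(z_Q,3h)}|F|,
\]
and let $t_Q$ be the least power of two not below $\max(g_Q,e^{u_0})$. Call a cell \emph{deficient} if it contains fewer than $\Lambda_Q/2$ points of $Z$, and let $\df(Z)$ be the number of such cells.

\begin{lemma}\label{l:decay}
For $Z\in\XX$ and $f\in\KK_L^{0}$ there is a family $\mathscr E$ of cells, containing all those with $g_Q>e^{u_0}$, such that
\[
\prod_{i:\,z_i\in\bigcup\mathscr E}|\psi_i(f)|\leq\lambda^{C\df(Z)}\prod_{Q\in\mathscr E}t_Q^{-r-1}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: peaks.} Let $u=\log|F|$ and $\beta=1+1/(2q)$. If $\{u\geq u_0\}$ is empty, take $\mathscr E=\emptyset$. Otherwise choose points $a_1,a_2,\dots$ of this set as follows. Let $a_j$ maximize $u$ on what remains, put $u_j=u(a_j)$, and remove all $x$ with $\dist(x,a_j)<u(x)^{1-\beta}u_j^{\beta}$. For $i<j$ we have $\dist(a_i,a_j)\geq u_i\geq u_j$. So the process stops, and the balls $\BB(a_j,u_j/3)$ are disjoint.

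If $s=u(x)/u_j>1$, then $x$ was removed at a step $i<j$ with $u_i\geq u(x)$. Hence
\[
\dist(x,a_j)\geq u_i^{\beta}\big(u_j^{1-\beta}-u(x)^{1-\beta}\big)\geq u_j(s^{\beta}-s)\geq cu_j(s-1)^{\beta}.
\]
It follows that, on the whole sphere,
\begin{equation}\label{e:peak}
u(x)\leq u_j+Cu_j^{1-1/\beta}\dist(x,a_j)^{1/\beta}.
\end{equation}

If $u_1\geq L$, keep only $a_1$, put $\ell_1=L$, and let $\mathscr E$ consist of all cells. If $u_1<L$, put $\ell_j=u_j$, and let $\mathscr E$ consist of the cells that have $g_Q>e^{u_0}$ or meet some $\BB(a_j,u_j/3)$. In both cases
\begin{equation}\label{e:cost}
\sum_{Q\in\mathscr E}\log t_Q\leq Ch^{-q}\sum_ju_j\ell_j^{q}.
\end{equation}
This is clear in the first case. In the second, the points removed at step $j$ with $v\leq u\leq2v$ lie within $v^{1-\beta}u_j^{\beta}$ of $a_j$. Their cells contribute at most $Ch^{-q}v^{1/2}u_j^{q+1/2}$, and we sum over dyadic $v\leq u_j$.

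\emph{Step 2: regular points.} On great circles, the components of $F$ are bounded functions of exponential type at most $k+2$. Such a function $\phi$ satisfies $\log|\phi(t+is)|\leq(k+2)|s|+(P_{|s|}*\log|\phi|)(t)$, where $P_s$ is the Poisson kernel. Insert (\ref{e:peak}), or $u\leq u_1$ in the first case; the integral converges because $\beta>1$. This shows that $e^{-u_j}F$ satisfies the hypotheses of Lemma \ref{l:regular} at $a_j$, with $\ell=\varepsilon\ell_j$ and $m=C\varepsilon^{1/\beta}\ell_j$. Fix $\varepsilon$ so small that $C'm\leq\iota u_j/2$, and take $\rho'=2\rho+2$.

If $L$ is large, we obtain $c\ell_j^{q}$ disjoint balls $\BB(x,\rho)\subset\BB(a_j,u_j/3)$ whose centres satisfy the conclusion of that lemma. In particular $|F(x)|\geq e^{(1-\iota/2)u_j}$. The functions $(f\circ\exp_x-f(x))/|F(x)|$ belong to a fixed compact family of nonconstant holomorphic functions. Hence their derivatives are bounded on the real ball of radius $\rho+1$, and there are constants $c$ and $j_*$ such that:
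\begin{enumerate}
\item[(a)] at every point of that ball, some derivative of order between $1$ and $j_*$ has modulus at least $c$;
\item[(b)] the gradient has norm at least $c$ on some ball of radius $2c$ inside the unit ball.
\end{enumerate}
If $L$ is bounded, we use the single centre $x=a_1$. Then (a) and (b) hold in local charts, by compactness of $\{f\in\KK_L^{0}:\max|F|=1\}$.

\emph{Step 3: decay.} By (a) and van der Corput's lemma \cite[Chapter VIII, Proposition 5]{Stein}, $|\psi_i|\leq C\delta^{-q}|F(x)|^{-1/j_*}$ for all $z_i\in\BB(x,\rho)$. There are at least $c\lambda$ such points, since $Z\in\XX$. If $u_j\geq C''u_0$ for a suitable constant $C''$, their product is therefore at most $e^{-c\lambda u_j}$.

Suppose that $u_j<C''u_0$, and consider the cells contained in the concentric ball of radius $c$ in (b). For $z_i$ in these cells, integration by parts gives $|\psi_i|\leq C/(\delta|F(x)|)\leq Ce^{-\iota u_j/2}$. If half of these cells are not deficient, the product is again at most $e^{-c\lambda u_j}$. Otherwise $\BB(x,\rho)$ contains $ch^{-q}$ deficient cells, while $u_j\leq C\log\lambda$.

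Since $h^{-q}=o(\lambda)$, we have in all cases, for any fixed $D$,
\[
\prod_{z_i\in\BB(x,\rho)}|\psi_i|\leq e^{-Dh^{-q}u_j}\lambda^{C_D\#\{\text{deficient cells in }\BB(x,\rho)\}}.
\]
Multiply over the disjoint balls and use (\ref{e:cost}), with $D$ large.
\end{proof}

\subsection{Small perturbations of a configuration}

Let $\sigma=\delta^{1+3\iota}$. Let $G'$ be a standard Gaussian vector in the subspace of $\WW$ of functions with mean zero on every cell. Define quadratic forms on $\KK_L^{0}$ by
\[
\Sigma_Q(f)=n\sigma^{2}E\langle G'_Q,\pi f\rangle^{2},\qquad \Gamma_{Z,Q}(f)=\Sigma_Q(f)+\delta^{2}\sum_{z_i\in Q}|\nabla\pi_Qf(z_i)|^{2}.
\]
They have rank at most $r$. Let $\Sigma$ and $\Gamma_Z$ be their sums over $Q$. By (\ref{e:loc}) and (\ref{e:taylor}),
\begin{equation}\label{e:sigma}
\Sigma(f)\asymp n\sigma^{2}h^{2}\|\nabla f\|_2^{2}.
\end{equation}
Write $\varphi_\Gamma$ for the centred Gaussian density with covariance $\Gamma/n$.

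\begin{proposition}\label{p:blob}
For $Z\in\XX$, the law of $Y$ under $\mathsf k(Z,\cdot)$ has a continuous density $p_Z$, and
\[
\sup p_Z\preceq\lambda^{C\df(Z)}\varphi_{\Gamma_Z}(0).
\]
\end{proposition}

\begin{proof}
By Fourier inversion, it suffices to compare $\int\prod_i|\psi_i(f)|\,df$ with $\int e^{-\Gamma_Z(f)/2}df$. Fix $f$ and take $\mathscr E$ from Lemma \ref{l:decay}. If $z_i\in Q\notin\mathscr E$, then $g_Q\leq\delta^{-1-2\iota}$, and Taylor expansion gives
\[
|\psi_i(f)|\leq\exp\{-\tfrac12\delta^{2}|\nabla\pi_Qf(z_i)|^{2}\}+\delta^{1/2}.
\]
Also $\sum_{Q\notin\mathscr E}\Sigma_Q(f)\leq Cn\delta^{2\iota}$ is negligible, and $\Gamma_{Z,Q}(f)\leq t_Q^{2}$ for every $Q$. Expanding the product, we obtain
\[
\prod_i|\psi_i(f)|\preceq\lambda^{C\df(Z)}\sum_{\mathscr E,(t_Q),I}\delta^{|I|/2}\Big(\prod_{Q\in\mathscr E}2t_Q^{-r-1}\Big)e^{-\Gamma'(f)/2}.
\]
The sum now runs over all families $\mathscr E$, all powers of two $t_Q\geq1/\delta$, and all sets $I$ of points outside $\bigcup\mathscr E$. The form $\Gamma'$ is obtained from $\Gamma_Z$ by deleting the terms of the points in $I$ and dividing $\Gamma_{Z,Q}$ by $t_Q^{2}$ for $Q\in\mathscr E$.

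The term of one point has rank at most $q$. It is bounded by $\delta^{-7\iota}\Sigma_Q$, by equivalence of norms on polynomials. Restoring it multiplies the determinant by at most $(1+\delta^{-7\iota})^{q}\leq\delta^{-1/2}$. Restoring a cell of $\mathscr E$ multiplies the determinant by at most $t_Q^{2r}$. The integral of the sum is therefore at most
\[
(1+\delta^{1/4})^{n}(1+4\delta)^{N}\int e^{-\Gamma_Z/2}\,df\preceq\int e^{-\Gamma_Z/2}\,df,
\]
as required.
\end{proof}

By Lemma \ref{l:equi}, $p_n=\int_{\XX}p_Z\,d\mu^{n}(Z)$ on $\{\|y\|_\infty<\sqrt n/2\}$. By dominated convergence, $p_n$ is continuous there.

\begin{lemma}\label{l:reverse}
If $Y(X)$ is sufficiently close to $y$, then
\[
\int\frac{\varphi_\Sigma\big(A(W(Z)-\bar y)\big)}{\varphi_{\Gamma_Z}(0)}\,\mathsf k(X,Z)\,d\mu^{n}(Z)\succeq1 .
\]
\end{lemma}

\begin{proof}
Write $z_i=\exp_{x_i}(\delta\zeta_i)$. Both configurations belong to $\XX$. By (\ref{e:loc}), (\ref{e:taylor}) and (\ref{e:sigma}),
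\[
|\Gamma_Z(f)-\Gamma_X(f)|\leq Cn\delta^{3}\log\lambda\,\|\nabla f\|_2^{2}\leq\delta^{1/2}\Sigma(f).
\]
So we may replace $\Gamma_Z$ by $\Gamma_X$. Similarly, (\ref{e:two}) gives $A(W(Z)-\bar y)=S+S'$, where
\[
\langle S,f\rangle=\frac{\delta}{\sqrt n}\sum_i\zeta_i\cdot\nabla\pi f(x_i),\qquad |\langle S',f\rangle|\leq C\sqrt n\,\delta^{2}\log^{2}\lambda\,\|\nabla f\|_2 .
\]
In particular $\langle S',f\rangle^{2}\leq\delta\Sigma(f)$. Using $|v+v'|^{2}\leq(1+\tau)|v|^{2}+(1+1/\tau)|v'|^{2}$ with $\tau=\delta^{1/2}$, we get $\varphi_\Sigma(S+S')\succeq\varphi_{\Sigma/(1+\tau)}(S)$.

For standard Gaussian $\zeta_i$, the mean of the last expression is at least $\varphi_{\Gamma_X}(0)$. Weighting by this expression turns the law of $\zeta$ into a centred Gaussian law with covariance at most the identity. By \v{S}id\'ak's inequality, the event $\{\max_i|\zeta_i|\leq\log\lambda\}$ has probability $\succeq1$ under that law. So the cutoff may be inserted.
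\end{proof}

\subsection{Comparison with the model}

\begin{proposition}\label{p:upper}
Let $\theta\in\WW$ satisfy $\|\theta\|_{\max}\leq1$, and assume that $\theta=0$ or $y=0$. Then
\[
p_n(y)\preceq\frac{\varphi(y)}{\varrho_n}\sup_{v\in T^{\perp}}E\exp\Big\{-\frac{|v|^{2}}2+U(\bar y+v+G)+\langle\theta,v+G\rangle\Big\}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: tilting.} Let $O$ be a small ball centred at $y$, and $\mathfrak m=1_{\{Y\in O\}}\mu^{n}/|O|$. Put $\vartheta=\bar y+\theta$. Let $\Theta(X)$ be the infimum of $\langle\vartheta,W(Z)-\bar y\rangle$ over the support of $\mathsf k(X,\cdot)$. We claim that $\mathfrak m(1)\preceq\int e^{\Theta}d\mathfrak m$.

If $\theta=0$, then $\langle\vartheta,W(Z)-\bar y\rangle=\sqrt n(\mu_Z-\mu_y)(\bar y)$. This differs from $\langle Y(X)-y,y\rangle$ by $O(n\delta\log\lambda)$, so $\Theta$ is negligible. If $y=0$, then $\mathfrak m$ is rotation invariant, so each $x_i$ is uniform under its normalization. The function $\theta/\sqrt n$ is bounded, and has gradient $O(1/h)$ inside the cells. Hence the mean of $\Theta$ is at least $-Cn\delta h^{-1}\log\lambda$, and Jensen's inequality proves the claim.

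Multiply the inequality of Lemma \ref{l:reverse} by $e^{\Theta(X)}$ and integrate against $\mathfrak m$. Since $\int\mathsf k(X,Z)\,\mathfrak m(dX)\leq\sup p_Z$, Proposition \ref{p:blob} gives, as $O$ shrinks,
\begin{equation}\label{e:soft}
p_n(y)\preceq\int_{\XX}\lambda^{C\df(Z)}e^{\langle\vartheta,W-\bar y\rangle}\varphi_\Sigma\big(A(W-\bar y)\big)\,d\mu^{n}(Z).
\end{equation}
The right-hand side is the value at zero of the continuous density of $A(W+\sigma G'-\bar y)$ under a weighted law of $Z$.

\emph{Step 2: domination.} Pass to the Poisson law, and relax the condition $Z\in\XX$ to $n_Q\leq C\lambda$ for all $Q$. The weighted law then factorizes over the cells. Put $\nu_Q=e^{-H_Q+\langle\vartheta_Q,w\rangle}\mathsf m_Q$.

On $\{|W_Q|\leq R\}$ the cell is not deficient, and the weighted law of $W_Q$ is at most $(1+C\lambda^{-M'})\nu_Q$. By Bernstein's inequality, the rest has mass at most $\lambda^{-cM'^{2}}+\lambda^{C}e^{-c\Lambda}$, with $c$ independent of $M'$. Moreover, the law of $\sigma G_Q'$ is at most $C\Lambda^{1/2}\sigma^{-r}$ times a translate of $\nu_Q$. For large $M'$, the weighted law of $W_Q+\sigma G'_Q$ is therefore dominated by a mixture of translates of $\nu_Q$, with total weight $1+O(\lambda^{-M-1})$. The translations change the counts by integers.

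The joint law is thus dominated by a mixture of translates of $\bigotimes\nu_Q$, with total weight $\preceq1$. Restrict each translate to total count $n$, apply Lemma \ref{l:lattice}, and push forward by $A$. We obtain
\[
p_n(y)\preceq\frac{\sqrt{2\pi}}{\varrho_n}\sup_{v\in T^{\perp}}\int_{\bar y+v+T}e^{-H(w)+\langle\vartheta,w-\bar y\rangle}dw .
\]
Completing the square gives the statement.
\end{proof}

\section{Growing dimension}\label{s:proofs}

Write $\mathcal R_n(y)=\log(\varrho_np_n(y)/\varphi(y))$.

\subsection{The local limit theorem}

\begin{proof}[Proof of Theorem \ref{t:llt}]
Take $M=2$, $3q\gamma\leq\eta$ and $\kappa=q\gamma/4$. By (\ref{e:U}), the squared Lipschitz constant of $U$ is at most $CN\Lambda^{-1}\log^{C}\lambda=O(d\lambda^{-1+\eta})$. Use Proposition \ref{p:lower} with Jensen's inequality, and Proposition \ref{p:upper} with $\theta=0$ and (\ref{e:herbst}). This gives
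\[
\mathcal R_n(y)=EU(\bar y+G)+O(d\lambda^{-1+\eta}).
\]
Removing the cutoff and the terms with $j\geq2$ from $U$ costs $O(N/\Lambda)$.

Let $K_{\mathcal V}(x)$ denote the diagonal of the reproducing kernel of a space $\mathcal V$. The third cumulant of $\langle W,g\rangle$ is $n^{-1/2}\mu(g^{3})$, so the term $j=1$ is $(6\sqrt n)^{-1}\mu(w^{3}-3wK_{\WW})$. Since $T^{\perp}=\pi\KK_L$, its mean at $\bar y+G$ is $(6\sqrt n)^{-1}\mu(\bar y^{3}-3\bar yK_{\pi\KK_L})$. The projections on $\pi\KK_L$ and $\KK_L$ differ by $O(dh^{k})$ in trace norm. Hence $K_{\pi\KK_L}$ differs from the constant $d+1$ by $O(dh^{k})$ in $L^{1}$. As $\mu(\bar y)=0$, the mean is $(6\sqrt n)^{-1}\mu(y^{3})$ up to a negligible error.
\end{proof}

\subsection{Expansions of every order}

Fix $M$, $\gamma=1/(4q)$ and a large $\lambda$, and keep the same cells for all $n\in[\lambda L^{q},4\lambda L^{q}]$. Then $U=U_s$ is a polynomial in $s=(\lambda L^{q}/n)^{1/2}\in[1/2,1]$, while $T$ is fixed. Set
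\[
\Psi(s)=\min_{\theta\in T}\log Ee^{U_s(G)+\langle\theta,G\rangle},
\]
and let $\nu_s$ be the centred probability on $T$ defined by the minimizer. Let $\Pi$ be the projection on $T$.

\begin{lemma}\label{l:match}
The difference $\mathcal R_n(0)-\Psi(s)$ is negligible.
\end{lemma}

\begin{proof}
The lower bound is Proposition \ref{p:lower}. Put $\theta=-E_{\nu_s}\nabla U_s$, so that $\|\theta\|_{\max}\leq1$. Integration by parts on $T$ shows that $\Pi\theta$ is the minimizer. Let $\phi(v)$ be the logarithm of the expectation in Proposition \ref{p:upper}. Then $\phi(0)=\Psi(s)$ and $\nabla\phi(0)=(I-\Pi)(E_{\nu_s}\nabla U_s+\theta)=0$. By (\ref{e:U}) and Pr\'ekopa's theorem, $\phi(v)+|v|^{2}/4$ is concave. Hence
\begin{equation}\label{e:concave}
\phi(v)\leq\Psi(s)-|v|^{2}/4,
\end{equation}
which gives the upper bound.
\end{proof}

\begin{lemma}\label{l:poly}
Up to a negligible error, $\Psi$ is a polynomial on $[1/2,1]$ whose degree is bounded in terms of $M$. The same holds for $s\mapsto E_{\nu_s}|\mathsf Bw|^{2}$, for any linear map $\mathsf B$ of norm at most $2$.
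\end{lemma}

\begin{proof}
Let $G(t)$ be the stationary Ornstein--Uhlenbeck process on $T$. Consider square-integrable processes that are adapted, shift-equivariant functions of it, with norm $\|w\|^{2}=E|w(0)|^{2}$. On this space,
\[
(\mathcal M_sw)(t)=G(t)+\int_{-\infty}^{t}e^{t'-t}\,\Pi\big\{\nabla U_s(w(t'))-E\nabla U_s(w(t'))\big\}\,dt'
\]
is a contraction with ratio at most $\Lambda^{-1/3}$. Its fixed point $w_s$ is a centred stationary Langevin diffusion for a linear tilt of $e^{-H}$, so $w_s(0)$ has law $\nu_s$. By (\ref{e:herbst}), the cell components of $w_s(0)$ are uniformly subgaussian.

Let $w^{j}_s$ be the Lagrange interpolant of $s\mapsto w_s$ at $j+1$ fixed nodes, and $\Delta_j=\sup_s\|w_s-w^{j}_s\|$. The cell components of $w_s^{j}(0)$ are again subgaussian, with a constant depending on $j$. Therefore, for any fixed $D$, removing the cutoff $\chi$ from $U_s$ changes $\mathcal M_sw^{j}_s$ by $O(\sqrt N\lambda^{-D})$. The result is a polynomial in $s$, whose degree $j'$ is bounded in terms of $j$, $k$ and $J$. Since $\|w_s-\mathcal M_sw_s^{j}\|\leq\Lambda^{-1/3}\Delta_j$, we get
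\[
\Delta_{j'}\leq C_j\big(\Lambda^{-1/3}\Delta_j+\sqrt N\lambda^{-D}\big).
\]
Start from $\Delta_0\leq C\sqrt N$. A bounded number of steps gives $\Delta_j\leq C\sqrt N\lambda^{-M-1}$. In the identities $\Psi'(s)=E(\partial_sU_s)(w_s(0))$ and $E_{\nu_s}|\mathsf Bw|^{2}=E|\mathsf Bw_s(0)|^{2}$, we may now replace $w_s$ by $w_s^{j}$ and remove the cutoff, with negligible error.
\end{proof}

These polynomials depend on the cells. The next lemma removes this dependence and also bounds the coefficients.

\begin{lemma}\label{l:chain}
Let $2M\notin\mathbb Z$, and let $(F_n)$ be a real sequence with $|F_n|\leq Cn$ for $n\geq\lambda_0L^{q}$. Suppose that, for each $\lambda\geq\lambda_0$, it is within $CL^{q}\lambda^{-M}$ of a polynomial in $n^{-1/2}$ of degree at most $j_0$ on $[\lambda L^{q},4\lambda L^{q}]$. Assume $\lambda_0>j_0$. Then, with $\varepsilon_n=(L^{q}/n)^{1/2}$,
\[
L^{-q}F_n=\sum_{j<2M}a_j\varepsilon_n^{j}+O(\varepsilon_n^{2M}),\qquad a_j=O(1),
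\]
for $n\geq\lambda_0L^{q}$, with constants independent of $L$.
\end{lemma}

\begin{proof}
Let $\sum_ja_{ij}\varepsilon_n^{j}$ be the approximation of $L^{-q}F_n$ for $\lambda_i=2^{i}\lambda_0$. Interpolating at $j_0+1$ well-spaced integers gives $a_{0j}=O(1)$. The same argument on the overlap of consecutive ranges gives $|a_{i+1,j}-a_{ij}|\leq C\lambda_i^{j/2-M}$. For $j<2M$ the $a_{ij}$ converge to some $a_j$, with error $O(\lambda_i^{j/2-M})$. For $j>2M$ they are themselves $O(\lambda_i^{j/2-M})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
We have $|\Psi|\leq\sup|U|\leq N$. Lemmas \ref{l:match}--\ref{l:chain}, with $M=m+5/4$, give a uniform expansion of $\mathcal R_n(0)$. By Stirling's series, the same holds for $\log(p_n(0)/\varphi(0))$.

Now fix $L$ and let $n\to\infty$. A power of the characteristic function of $K(x_1,\cdot)$ is integrable, by van der Corput's lemma. So the classical expansion applies, and it identifies the coefficients. The constant term and the odd terms vanish, and $c_j(L)=O(L^{q(j+1)})$. This proves the estimate for $\lambda\geq\lambda_0(m)$. For $C_*:=\lambda_0(0)\leq\lambda\leq\lambda_0(m)$, it follows from the case $m=0$.

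In terms of the cumulants of $K(x_1,\cdot)$, the classical formula is
\[
c_1=\frac18\sum\kappa_{iijj}-\frac18\sum\kappa_{iij}\kappa_{jkk}-\frac1{12}\sum\kappa_{ijk}^{2}.
\]
Since $|K(x,\cdot)|^{2}=d$, the three sums equal $-2d$, $0$ and $\iint K^{3}$.
\end{proof}

To obtain (\ref{e:s2}), note that on $\mathbb S^{2}$ one has $K+1=(L+1)P_L^{(1,0)}$, a Jacobi polynomial. At scaled distance $t$, $L^{-2}(K+1)$ tends to $2J_1(t)/t$. It is $O((1+t)^{-3/2})$ on the near hemisphere and $O(1/L)$ on the far one \cite[Theorems 8.1.1 and 7.32.2]{Sz}. By dominated convergence and Fourier inversion, $d^{-2}\iint K^{3}$ tends to the probability that two independent uniform points of the unit disc are within distance one. This probability is $1-3\sqrt3/(4\pi)$.

\subsection{Volume and spectrum of designs}

\begin{proof}[Proof of Corollary \ref{c:vol}]
In the original metric, the squared Jacobian of $Y$ is $\det\mathsf D_X\prod_l(l(l+q-1))^{d_l}$. Here $\mathsf D_X$ is the matrix of the form $\mu_X(|\nabla f|^{2})$ relative to $\mu(|\nabla f|^{2})$ on $\KK_L^{0}$. By rotation invariance $\operatorname{tr}\mathsf D_X=d$, so $\det\mathsf D_X\leq1$. The coarea formula and Fatou's lemma give the upper bound from Theorem \ref{t:main}.

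Take $3q\gamma\leq\eta$. If $\|W\|_{\max}\leq R+1$, then (\ref{e:loc}) and (\ref{e:taylor}), applied to $|\nabla f|^{2}\in\KK_{4L}$, give $\|\mathsf D_X-I\|\leq CR\Lambda^{-1/2}$. On the closure of this set, $Y$ is thus a submersion and $\log\det\mathsf D_X\geq-CdR^{2}/\Lambda$. The lower bound follows from the coarea formula and Proposition \ref{p:lower}, estimated as in the proof of Theorem \ref{t:llt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:spec}]
Let $\mathcal Q(X)=\sum_{l,m}\alpha_l\xi_X(Y_{lm})^{2}$. On $\XX$ we have $\mathcal Q\leq C'n$, by (\ref{e:loc}). Since also $|k_l|\leq d$, we may assume that $\lambda$ is large. Put
\[
\mathsf Bw=\big(\sqrt{\alpha_l}\,\langle w,\pi Y_{lm}\rangle\big)_{l,m},\qquad \mathcal F(w)=\min(|\mathsf Bw|^{2},C'n),\qquad \tau=\pm\lambda^{-M/2-3}.
\]
The function $\mathcal F$ is constant in the directions $v_e$. The Lipschitz constant $\ell$ of $\tau\mathcal F$ is $O(|\tau|\sqrt n)$, so $\lambda^{4}\ell^{2}$ is negligible. On the support of $\mathsf k(X,\cdot)$, $\mathcal F(W(Z))-\mathcal Q(X)=O(n\delta\log\lambda)$.

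We repeat the proof of Proposition \ref{p:upper} with $y=0$, with the $\theta$ of Lemma \ref{l:match}, and with the extra weight $e^{\tau\mathcal F}$. In Step 1, Jensen's inequality now gives (\ref{e:soft}) with left-hand side $p_n(0)e^{\tau E\mathcal Q}$, where the expectation refers to the random design. In Step 2, a translation by $w'$ changes $\tau\mathcal F$ by at most
\[
\ell|w'|\leq\lambda^{4}\ell^{2}+\lambda^{-4}\sum_Q|w'_Q|^{2}.
\]
The translations that occur in a cell are $\sigma G'_Q$ and, on the part of small mass, vectors of norm $O(\lambda)$. So the total weight of the mixture remains $\preceq1$. We obtain
\[
e^{\mathcal R_n(0)+\tau E\mathcal Q}\preceq\sup_{v\in T^{\perp}}e^{\phi(v)}E_{\nu_{s,v}}e^{\tau\mathcal F(v+w)},
\]
where $\nu_{s,v}$ is the probability on $T$ proportional to $e^{-H(v+w)+\langle\theta,w\rangle}dw$.

The Langevin drifts of $\nu_{s,v}$ and $\nu_s$ differ by at most $|v|$. Driving both diffusions by the same noise shows that the Wasserstein distance between these laws is at most $2|v|$. By (\ref{e:herbst}) and (\ref{e:concave}), the logarithm of the supremum is at most $\Psi(s)+\tau E_{\nu_s}\mathcal F+C\ell^{2}$. Using both signs of $\tau$ and Lemma \ref{l:match},
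\[
E\mathcal Q=E_{\nu_s}\mathcal F+O(L^{q}\lambda^{3-M/2}).
\]
The vector $\mathsf Bw$ has $O(d)$ subgaussian coordinates, so $E_{\nu_s}|\mathsf Bw|^{2j}\leq C_jd^{j}$, and the truncation in $\mathcal F$ has a negligible effect. Since $M$ is arbitrary, Lemmas \ref{l:poly} and \ref{l:chain} give a uniform expansion of $E\mathcal Q$.

We identify its coefficients at fixed $L$, where only integer powers of $1/n$ occur. Let $\psi(f)=\mu(e^{if/\sqrt n})$. For large $n$, Fourier inversion and the identity $\sum_mY_{lm}^{2}=d_l$ give
\[
\mathcal C_l-1=\frac{n-1}{d_l}\sum_m\frac{\int\mu(Y_{lm}e^{if/\sqrt n})^{2}\,\psi(f)^{n-2}df}{\int\psi(f)^{n}df},
\]
the integrals being over $\KK_L^{0}$. For $l>L$ the leading term is $(4nd_l)^{-1}\sum_mE\,\mu(Y_{lm}f^{2})^{2}$, with $f$ standard Gaussian in $\KK_L^{0}$. By Wick's formula, this equals $k_l/(2n)$.
\end{proof}

\begin{thebibliography}{99}\small

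\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

\bibitem{BH} A. Barvinok, J.A. Hartigan (2009). Maximum entropy Edgeworth estimates of the number of integer points in polytopes. Preprint.

\bibitem{BR} R.N. Bhattacharya, R. Ranga Rao (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.

\bibitem{BRV} A. Bondarenko, D. Radchenko, M. Viazovska (2013). Optimal asymptotic bounds for spherical designs. \emph{Ann. of Math.} 178, 443--452.

\bibitem{BDMT} S. Bourguin, C. Durastanti, D. Marinucci, A.P. Todino (2022). Spherical Poisson waves. arXiv:2203.04721.

\bibitem{BG} Yu.A. Brudnyi, M.I. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 345--356.

\bibitem{CW} A. Carbery, J. Wright (2001). Distributional and $L^{q}$ norm inequalities for polynomials over convex bodies in $\mathbb R^{n}$. \emph{Math. Res. Lett.} 8, 233--248.

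\bibitem{CD} M. Castaldo, C. Durastanti (2025). Spherical Poisson needlets with shrinking bandwidth. arXiv:2507.05072.

\bibitem{DX} F. Dai, Y. Xu (2013). \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer.

\bibitem{DGS} P. Delsarte, J.M. Goethals, J.J. Seidel (1977). Spherical codes and designs. \emph{Geom. Dedicata} 6, 363--388.

\bibitem{DF} H. Donnelly, C. Fefferman (1988). Nodal sets of eigenfunctions on Riemannian manifolds. \emph{Invent. Math.} 93, 161--183.

\bibitem{DMP} C. Durastanti, D. Marinucci, G. Peccati (2012). Normal approximations for wavelet coefficients on spherical Poisson fields. arXiv:1207.7207.

\bibitem{Kat} A. Katsevich (2025). Saddle point approximation and central limit theorem for densities in high dimensions. Preprint.

\bibitem{KLP} G. Kuperberg, S. Lovett, R. Peled (2017). Probabilistic existence of regular combinatorial structures. \emph{Geom. Funct. Anal.} 27, 919--972.

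\bibitem{NPW} F.J. Narcowich, P. Petrushev, J.D. Ward (2006). Localized tight frames on spheres. \emph{SIAM J. Math. Anal.} 38, 574--594.

\bibitem{Peled} R. Peled (2010). Simple universal bounds for Chebyshev-type quadratures. \emph{J. Approx. Theory} 162, 2317--2348.

\bibitem{SM} Z. Shun, P. McCullagh (1995). Laplace approximation of high dimensional integrals. \emph{J. Roy. Statist. Soc. B} 57, 749--760.

\bibitem{Sid} Z. \v{S}id\'ak (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.

\bibitem{Stein} E.M. Stein (1993). \emph{Harmonic Analysis}. Princeton University Press.

\bibitem{SW} S.J. Szarek, E. Werner (1999). A nonsymmetric correlation inequality for Gaussian measure. \emph{J. Multivariate Anal.} 68, 193--211.

\bibitem{Sz} G. Szeg\H{o} (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.

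\bibitem{TZS} S. Torquato, G. Zhang, F.H. Stillinger (2015). Ensemble theory for stealthy hyperuniform disordered ground states. \emph{Phys. Rev. X} 5, 021020.

\bibitem{S2} \emph{Spherical $t$-designs on $\mathbb S^{2}$ for every $N\geq(\frac4{\pi\sqrt3}+o(1))t^{2}$} (2026). arXiv:2612.32057.

\end{thebibliography}

\end{document}
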